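# Rewarding Agreement: A Halo Theorem for Monotone Ratings in the Normal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating forms usually ask about several attributes of a product. This paper studies what comparisons among peers can elicit when the attributes are jointly normal and positively correlated, and equally precise raters observe them with independent normal errors. Suppose that transfers reward agreement, in the sense of supermodularity, and that better signals never lead to lower ratings. Then in every strict equilibrium, every rating depends only on the first principal component of the rater's signal. This holds for any number of raters, questions, and rating levels. With binary reports and one reference rater, it holds for arbitrary transfers. When transfers are unrestricted and questions are linear, we find the exact number of questions needed to elicit one attribute from each of $n\ge3$ raters. With $d$ attributes and generic covariances, it is $d$ per rater on a common form, and $n+d$ in total if forms may differ.

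## 1 Introduction

A diner who consults a guide may want to know about the food and care little about the room. An editor may want to know whether a paper is correct, however well it is written. Rating systems therefore ask separate questions about separate attributes. The answers often track a single overall impression, a pattern documented by Thorndike (1920) and known as the halo effect. It is usually treated as an error of judgment. This paper shows that rewards can force it on raters who judge perfectly well.

Miller, Resnick, and Zeckhauser (2005), henceforth MRZ, show that scoring one rater against another makes honest reporting a strict equilibrium. In Section 3.7 of their 2004 version they point to a difficulty with multidimensional signals. A rater's view of one attribute may help her predict what a peer will say about another, and so tempt her to distort her answer. They advise choosing questions so that whatever goes unreported is useless for predicting peers. They do not determine how much is lost when the difficulty is ignored, or how many questions their advice requires.

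We answer both questions in the multidimensional version of their normal model, with positively correlated attributes and equally precise raters. The main result concerns transfers that reward agreement: raising a rating is weakly more attractive when other ratings are higher. In every strict equilibrium with monotone ratings, all ratings are functions of one index, which the center has no part in choosing. In our running example, any number of such raters answering any number of questions reveal less about the food than two honest ratings of it.

The closest work is Frongillo, Kash, and Monroe (2025). They study real-valued signals and coarse reports, show that several standard mechanisms leave the designer few equilibrium thresholds, and ask about richer signal spaces. With a real-valued signal, the issue is where the threshold falls. Here the designer loses control of what is being rated, and the result covers a whole class of transfers.

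Other work identifies different obstacles. Gao, Wright, and Leyton-Brown (2016) show that extra signals can create equilibria that pay better than honesty. Kong and Schoenebeck (2018) and Yu and Zhang (2026) develop remedies for such cheap signals. Under the assumptions of our main result, honest rating of a single attribute is not a strict equilibrium at all, although every signal is free. Zheng, Yu, and Chen (2021) show that, with two agents and a designer unsure of the signal distributions, nontrivial linear properties of a posterior can be elicited only if they determine it. Our bounds allow any number of raters and a center who knows the distribution. The underlying temptation is that of the yes-man in Prendergast (1993).

The main proof combines familiar tools. When best responses are linear, the result is the convergence of iterated expectations to an eigenvector, in the spirit of Samet (1998) and Golub and Morris (2017). For nonlinear strategies we follow the cone of directions in which a strategy increases. This uses monotone comparative statics (Topkis, 1978; Van Zandt and Vives, 2007) and the comparison of a strategy with its translates. The latter device appears in global games (Frankel, Morris, and Pauzner, 2003) and in Gaussian noise stability (Heilman and Tarter, 2021).

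Section 2 proves the halo theorem and counts the questions needed under unrestricted transfers. Section 3 considers approximate honesty, mixed panels, non-normal priors, and the limits of the analysis. Section 4 concludes. Proofs not given in the text are in Appendix A.

## 2 A Limit on What Peers Can Elicit

A product has $d\ge2$ attributes. Its type $q\in\mathbb R^d$ is normal with mean zero and positive definite covariance $\Sigma$. All entries of $\Sigma$ are positive. There are $n\ge2$ raters, and rater $i$ privately observes $S^i=q+\varepsilon^i$. The errors are independent across raters and attributes, and independent of $q$. We measure each attribute in units of its error, so that $\varepsilon^i\sim N(0,I)$. The model is common knowledge.

Let $K=\Sigma(\Sigma+I)^{-1}$. Given $S^i=s$, the type is normal with mean $Ks$ and covariance $K$. The other raters' signals are therefore distributed as

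$$(Ks+\xi^j)_{j\ne i},\tag{1}$$

where $\xi$ is a nondegenerate normal vector whose law does not depend on $s$.

By Perron's theorem, the largest eigenvalue $\mu$ of $\Sigma$ is simple and has a unit eigenvector $u$ with positive entries. We call the first principal component $u\cdot s$ the rater's *overall impression*, and write $v_\perp=v-(u\cdot v)u$. The matrix $K$ is symmetric and has the same eigenvectors as $\Sigma$. Its eigenvalues satisfy $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$, with $Ku=\lambda_1u$. Put $\kappa=\lambda_2/\lambda_1<1$.

The center gives each rater a form with finitely many questions. Each is answered on a scale, which may be any nonempty Borel subset of $\mathbb R$. Let $A_i$ be the product of rater $i$'s scales. A strategy is a Borel map $\sigma_i:\mathbb R^d\to A_i$. Raters are risk neutral, and rater $i$ receives a Borel transfer $\tau_i(a,b)$ when she reports $a$ and the others report $b$. Her expected transfer is

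$$U_i(a,s)=E\left[\tau_i\big(a,\sigma_{-i}(S^{-i})\big)\mid S^i=s\right],$$

which we assume is finite for all $a$ and $s$.

A strategy is a best response if $\sigma_i(s)$ maximizes $U_i(\cdot,s)$ for almost every $s$. It is a *strict* best response if it is the unique maximizer for almost every $s$. Equilibria and strict equilibria are defined accordingly, and need not be symmetric. Some form of strictness is needed, since every profile is an equilibrium when transfers are zero.

Vectors are compared coordinate by coordinate, and $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The directions in which a strategy increases form the set

$$C(\sigma)=\{v:\text{ for each }c\ge0,\ \ \sigma(s+cv)\ge\sigma(s)\text{ for almost every }s\}.$$

This is a convex cone. It is also closed. Indeed, $v\in C(\sigma)$ means that $\int[\arctan\sigma(s+cv)-\arctan\sigma(s)]\phi(s)\,ds\ge0$ for all $c\ge0$ and all nonnegative test functions $\phi$, and these integrals are continuous in $v$.

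**Definition:** A strategy is *monotone* if $C(\sigma)$ contains every $v\ge0$. An equilibrium is monotone if all its strategies are.

Reporting one's signal of an attribute is monotone. So is reporting a weighted average of signals, or rounding either to a number of stars.

**Definition:** The transfer $\tau_i$ *rewards agreement* if, for all $a,a'\in A_i$ and all $b\le b'$,

$$\tau_i(a\vee a',b')-\tau_i(a',b')\ \ge\ \tau_i(a,b)-\tau_i(a\wedge a',b).\tag{2}$$

This is the usual condition for a supermodular game. It holds for sums of terms $\varphi(x,y)$ with increasing differences, where $x$ is one of the rater's answers and $y$ is one of a peer's. Examples are $-(x-y)^2$, $-|x-y|$, and a prize for matching on a binary scale. Another is the normal logarithmic score of MRZ applied one question at a time, which is a positive affine function of $-(y-cx)^2$ with $c>0$. The condition survives positive scaling, averaging over reference raters, and bonuses for particular answers to a question. It also survives MRZ's budget-balancing terms, which do not involve the rater's own report.

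Our running example is a restaurant rated on food, decor, and service. Each attribute has variance $1$, and each pair has correlation $1/2$. Then $u$ is proportional to $(1,1,1)$, and $\mu=2$, $\lambda_1=2/3$, $\lambda_2=1/3$. A diner who observes $s$ expects a peer's food signal to be $(4s_1+s_2+s_3)/9$.

### 2.1 The Base Case

A shift of $v$ in a rater's signal shifts her beliefs about all other signals by $Kv$. If that shift would raise her peers' ratings, it raises hers.

**Lemma 1:** *Suppose $\tau_i$ rewards agreement and $\sigma_i$ is a strict best response to $\sigma_{-i}$. If $Kv\in C(\sigma_j)$ for every $j\ne i$, then $v\in C(\sigma_i)$.*

**Proof of Lemma 1:** Fix $c\ge0$. For almost every $s$, the reports $a=\sigma_i(s)$ and $a'=\sigma_i(s+cv)$ are the unique maximizers at their respective signals. Using the same $\xi$ in (1) for both signals, set

$$b=\big(\sigma_j(Ks+\xi^j)\big)_{j\ne i},\qquad b'=\big(\sigma_j(Ks+cKv+\xi^j)\big)_{j\ne i}.$$

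Each $\xi^j$ has a density, so $b\le b'$ almost surely. Taking expectations in (2) gives

$$U_i(a\vee a',s+cv)-U_i(a',s+cv)\ \ge\ U_i(a,s)-U_i(a\wedge a',s)\ \ge\ 0.$$

Uniqueness at $s+cv$ implies $a\vee a'=a'$, that is, $a\le a'$. ■

**Proposition 1 (halo theorem):** *Suppose all transfers reward agreement. In every monotone strict equilibrium there are functions $f_i$ such that $\sigma_i(s)=f_i(u\cdot s)$ for every rater $i$ and almost every $s$.*

**Proof of Proposition 1:** For $\alpha\ge0$, define the cone

$$\Gamma_\alpha=\{v:\ u\cdot v\ge\alpha|v_\perp|\},$$

which widens as $\alpha$ falls. Let $\alpha_0=1/\min_k u_k$. If $v\in\Gamma_{\alpha_0}$, then $v_k\ge(u\cdot v)u_k-|v_\perp|\ge0$ for each $k$. Monotonicity therefore gives $\Gamma_{\alpha_0}\subseteq C(\sigma_i)$ for all $i$.

Since $u\cdot Kv=\lambda_1\,u\cdot v$ and $|(Kv)_\perp|\le\lambda_2|v_\perp|$, we have

$$K\,\Gamma_{\kappa\alpha}\subseteq\Gamma_\alpha.\tag{3}$$

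By Lemma 1, if every $C(\sigma_j)$ contains $\Gamma_\alpha$, then every $C(\sigma_i)$ contains $\Gamma_{\kappa\alpha}$. By induction, $C(\sigma_i)$ contains $\Gamma_{\kappa^t\alpha_0}$ for every $t$. Being closed, it contains the half-space $\Gamma_0$.

In particular, $C(\sigma_i)$ contains both $w$ and $-w$ whenever $w\perp u$. For each such $w$, then, $\sigma_i(s+w)=\sigma_i(s)$ almost everywhere. By Fubini's theorem, $\sigma_i(xu+y)=\sigma_i(xu+y')$ for almost every $(x,y,y')\in\mathbb R\times u^\perp\times u^\perp$. Fix a $y'$ for which this holds for almost every $(x,y)$, and put $f_i(x)=\sigma_i(xu+y')$. ■

The proposition determines how much the center can learn.

**Corollary 1:** *Under the assumptions of Proposition 1, the reports are jointly independent of $q_\perp$. For every $\ell\in\mathbb R^d$, any estimate of $\ell\cdot q$ based on the reports has mean squared error at least*

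$$\ell_\perp^{\top}\Sigma\,\ell_\perp+(\ell\cdot u)^2\frac{\mu}{1+n\mu}.\tag{4}$$

*The bound is attained in a monotone strict equilibrium of a one-question mechanism that rewards agreement.*

**Proof of Corollary 1:** The reports are functions of the variables $u\cdot S^i=u\cdot q+u\cdot\varepsilon^i$. These variables and $u\cdot q$ are jointly independent of $q_\perp$, and (4) is the variance of $\ell\cdot q$ conditional on all the $u\cdot S^i$. For attainment, give each rater a reference rater $r(i)\ne i$ and pay her $-(a_{r(i)}-\lambda_1a_i)^2$. Since $E[u\cdot S^{r(i)}\mid S^i=s]=\lambda_1u\cdot s$, reporting $u\cdot s$ is a strict equilibrium. ■

In the example, the error in estimating food quality exceeds $1/3$ for every $n$. Honest food ratings would give $1/(1+n)$, which equals $1/3$ at $n=2$. The equilibrium reports say nothing about whether the food is better than the decor.

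The loss comes from scoring against peers. If the center could observe $q$ and pay $-|a-q|^2$, each rater would report $Ks$, which reveals her whole signal. Nor does the loss disappear when correlations are weak. With three attributes of unit variance and a common correlation that tends to zero from above, the first term of (4) for a single attribute tends to $2/3$. At exactly zero correlation, each attribute can be elicited separately.

### 2.2 Drift from an Honest Start

The argument does not require raters to be in equilibrium. It is enough that they begin with monotone answers and then respond to one another.

**Proposition 2:** *Let $\sigma^0$ be a monotone profile. For $t\ge1$, let each $\sigma_i^t$ be a strict best response to $\sigma^{t-1}_{-i}$ under transfers that reward agreement and may change with $t$. For any rater, question, and level $c$, let $E$ be the set of signals at which her round-$t$ answer is at least $c$. Then there is a threshold $x\in[-\infty,\infty]$ such that*

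$$\Pr\Big(\mathbf 1\{S^i\in E\}\ne\mathbf 1\{u\cdot S^i\ge x\}\Big)\ \le\ \frac{\alpha_0\,\kappa^t}{\sqrt{2\pi}}.$$

Recalibrating the transfers within this class therefore cannot stop the drift. To see the rate, pay $-(a_i-a_{r(i)})^2$ and start everyone from $\ell\cdot s$. The round-$t$ strategy is $(K^t\ell)\cdot s$. In the example, starting from honest food ratings, the shares of weight are as follows.

| Round | Food | Decor | Service |
|---|---|---|---|
| 0 | 1 | 0 | 0 |
| 1 | 2/3 | 1/6 | 1/6 |
| 2 | 1/2 | 1/4 | 1/4 |
| 3 | 5/12 | 7/24 | 7/24 |
| Limit | 1/3 | 1/3 | 1/3 |

Table 1: What the food rating measures. The gap shrinks by exactly $\kappa=1/2$ in each round.

### 2.3 Binary Reports

For a thumbs-up or thumbs-down report scored against one peer, no assumption on the shape of the transfers is needed.

**Proposition 3:** *Let $A_i=\{0,1\}$. Suppose each transfer is an arbitrary function of the rater's report and that of one reference rater, plus a term not involving her own report. Consider a monotone equilibrium in which no rater is indifferent between her two reports at every signal. Then every report is almost surely a function of the rater's overall impression.*

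This also applies to mechanisms that pool reports on several independent products, provided each rater applies a monotone rule product by product. Fix one product and average the transfer over the reports on the others. An equilibrium must withstand deviations on that product that depend only on its signal, so it is an equilibrium of the averaged game. Proposition 3 then applies unless some rater is wholly indifferent in that game. This covers the binary, single-reference versions of the mechanisms of Dasgupta and Ghosh (2013), Shnayder et al. (2016), and Kong (2020).

### 2.4 How Many Questions Are Needed?

We now allow arbitrary transfers and drop monotonicity. A *linear question* is a vector $p$, answered on the scale $\mathbb R$, whose honest answer is $p\cdot s$. Let $V_i$ be the span of rater $i$'s questions, and let $W_i=\sum_{j\ne i}V_j$.

**Lemma 2:** *There are transfers that make honest answers to given linear questions a strict equilibrium if and only if $K^{-1}V_i\subseteq W_i$ for every $i$.*

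Suppose the center wants to learn $\ell\cdot S^i$ from each rater, where $\ell\ne0$. He then needs $\ell\in V_i$ for all $i$. Let

$$m=\dim\operatorname{span}\{\ell,K\ell,K^2\ell,\dots\}.$$

This is the number of eigenspaces of $\Sigma$ on which $\ell$ has a nonzero projection. For fixed $\ell$, it equals $d$ for almost every $\Sigma$. If $m=1$, the question $\ell$ suffices by itself.

**Proposition 4:** *Let $n\ge3$ and $m\ge2$. Consider forms with linear questions such that $\ell\in V_i$ for all $i$ and honest answers are a strict equilibrium under some transfers.*

*(a) If all raters receive the same form, its least possible length is $m$.*

*(b) If forms may differ, their least possible total length is $n+m$. This is attained with at most $1+\lceil m/n\rceil$ questions per rater.*

On a common form, the condition in Lemma 2 is $KV=V$. This says that unreported information does not help predict a peer's answers, which is the condition MRZ recommend. It is thus necessary for a common linear form, and generically it forces every rater to report her entire signal. Part (b) gives the best possible improvement, from $nm$ questions to $n+m$.

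In the example, $m=2$ for food. Everyone rates the food, and two diners also report the sum of their decor and service signals. Each food rating is scored by its squared distance from

$$2.5\times\text{food}-0.5\times(\text{decor}+\text{service}),$$

computed from the answers of one of those two diners other than the rater herself. A peer's praise for the decor lowers the benchmark for the food. By Proposition 1, some violation of (2) is unavoidable here.

## 3 Issues in Practical Application

### 3.1 Approximate Honesty

The center might settle for reports that usually depend on the intended attribute alone. The next bound applies to all scales and all bounded transfers, and assumes neither monotonicity nor strictness.

**Proposition 5:** *Suppose $\ell\ne0$ is not an eigenvector of $\Sigma$. The correlation $\rho$ between $\ell\cdot S^i$ and $\ell\cdot KS^i$ then lies in $(0,1)$. For each $\gamma\in(0,1-\rho)$ there is a constant $M=M(\rho,\gamma)$ with the following property. Suppose transfers lie in $[0,B]$ and, in some equilibrium, each rater $j$'s report equals a function $f_j(\ell\cdot S^j)$ with probability at least $1-\delta$. Then each rater can come within $MB(n\delta)^\gamma$ of her equilibrium expected transfer without observing her signal.*

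No single attribute is an eigenvector, because $\Sigma$ has positive entries. So if reports depend only on the food signal, bounded transfers give no incentive to observe the meal. If observation has a positive cost and the panel is fixed, the required stakes grow without bound as $\delta\to0$.

### 3.2 Mixed Panels

MRZ illustrate multidimensional signals with a panel of economists and computer scientists. Differences among raters do give the center some choice, and we can describe how much.

Suppose there are finitely many kinds of rater. Kind $g$ has normal errors with positive definite covariance $N_g$, and hence updating matrix $K_g=\Sigma(\Sigma+N_g)^{-1}$. Assume that each $K_g$ has positive entries. For a nonempty finite sequence of kinds $\omega=(g_1,\dots,g_t)$, let $M_\omega=K_{g_1}^\top\cdots K_{g_t}^\top$. Let $p_\omega$ be its positive eigenvector, scaled so that its entries sum to one. Let $P$ be the closed convex hull of all the $p_\omega$.

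**Proposition 6:** *(a) In any monotone strict equilibrium under transfers that reward agreement, a rater of kind $g$ has $v\in C(\sigma_i)$ whenever $p\cdot K_gv\ge0$ for all $p\in P$. In particular, if one of her ratings is a nonconstant nondecreasing function of $\ell\cdot s$, with $\ell\neq0$, then $\ell$ is a positive multiple of $K_g^\top p$ for some $p\in P$.*

*(b) For each $g$ and a dense set of $p\in P$, some finite panel and some transfers that reward agreement have a monotone strict equilibrium in which a rater of kind $g$ reports $(K_g^\top p)\cdot s$.*

With one kind, $P$ is a single point. With several, the center selects an index by deciding who is scored against whom.

### 3.3 Non-Normal Priors

Return to identical raters with standard normal errors. Suppose the prior has a density proportional to $\exp\big(-\tfrac12q^\top\Sigma^{-1}q-h(q)\big)$, where $\nabla h$ is $\beta$-Lipschitz and $\beta\lambda_1<1$. Define $K$, $u$, and $\alpha_0$ from $\Sigma$ as before, and put

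$$\eta=\frac{\beta\lambda_1^2}{1-\beta\lambda_1},\qquad\zeta=(1+\alpha_0)\eta.$$

**Proposition 7:** *Suppose $\zeta<\lambda_1-\lambda_2$ and all transfers reward agreement. In every monotone strict equilibrium, each $C(\sigma_i)$ contains $\Gamma_{\alpha^*}$, where $\alpha^*=\zeta/(\lambda_1-\lambda_2-\zeta)$.*

Thus a gain of $\alpha^*$ in overall impression outweighs any unit change in the rest of the signal. For fixed $\Sigma$, $\alpha^*$ is of order $\beta$ as the prior approaches normality.

### 3.4 Other Limitations

Monotonicity is a real restriction. Any eigenvector of $\Sigma$ can be elicited by the squared-error transfer in Corollary 1, with its own eigenvalue in place of $\lambda_1$. Eigenvectors orthogonal to $u$ have weights of both signs, so the corresponding questions are contrasts. In the example, one such question is how much better the food was than the decor.

Condition (2) is also a real restriction. The logarithmic score of the entire signal elicits that signal, and so must violate it. A prize for exact matches on a scale with three or more levels violates it too, as do the quadratic and spherical scores for normal densities. Proposition 1 makes no claim about these transfers.

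Finally, Proposition 4 counts linear questions. Some such restriction is needed, since one real number can encode a whole signal by interleaving digits.

## 4 Conclusion

In the normal model with positively correlated attributes and equally precise raters, a center who rewards agreement cannot choose what monotone ratings measure. In a strict equilibrium they measure the overall impression, whatever the form asks. More raters, finer scales, and larger rewards do not change this.

The center can learn more by asking for contrasts, by recruiting raters who perceive the attributes differently, or by counting a peer's high rating on one attribute against a high rating on another. With linear questions and at least three raters, the last approach needs at most $d$ additional questions in the whole panel. Generically no transfers can manage with fewer.

## References

[1] Birkhoff, G. (1957): "Extensions of Jentzsch's Theorem," *Transactions of the American Mathematical Society*, 85, 219-227.

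[2] Dasgupta, A., and A. Ghosh (2013): "Crowdsourced Judgement Elicitation with Endogenous Proficiency," *Proceedings of WWW 2013*.

[3] Frankel, D., S. Morris, and A. Pauzner (2003): "Equilibrium Selection in Global Games with Strategic Complementarities," *Journal of Economic Theory*, 108, 1-44.

[4] Frongillo, R., I. Kash, and M. Monroe (2025): "Peer Prediction with More Signals than Reports," arXiv:2503.16280.

[5] Gao, A., J. Wright, and K. Leyton-Brown (2016): "Incentivizing Evaluation via Limited Access to Ground Truth: Peer-Prediction Makes Things Worse," arXiv:1606.07042.

[6] Golub, B., and S. Morris (2017): "Expectations, Networks, and Conventions," Working Paper.

[7] Heilman, S., and A. Tarter (2021): "Three Candidate Plurality Is Stablest for Small Correlations," *Forum of Mathematics, Sigma*, 9.

[8] Kong, Y. (2020): "Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks," *Proceedings of SODA 2020*.

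[9] Kong, Y., and G. Schoenebeck (2018): "Eliciting Expertise without Verification," *Proceedings of EC 2018*.

[10] Miller, N., P. Resnick, and R. Zeckhauser (2005): "Eliciting Informative Feedback: The Peer-Prediction Method," *Management Science*, 51, 1359-1373. Section numbers refer to the version of June 15, 2004.

[11] Prendergast, C. (1993): "A Theory of Yes Men," *American Economic Review*, 83, 757-770.

[12] Samet, D. (1998): "Iterated Expectations and Common Priors," *Games and Economic Behavior*, 24, 131-141.

[13] Shnayder, V., A. Agarwal, R. Frongillo, and D. Parkes (2016): "Informed Truthfulness in Multi-Task Peer Prediction," arXiv:1603.03151.

[14] Thorndike, E. (1920): "A Constant Error in Psychological Ratings," *Journal of Applied Psychology*, 4, 25-29.

[15] Topkis, D. (1978): "Minimizing a Submodular Function on a Lattice," *Operations Research*, 26, 305-321.

[16] Van Zandt, T., and X. Vives (2007): "Monotone Equilibria in Bayesian Games of Strategic Complementarities," *Journal of Economic Theory*, 134, 339-360.

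[17] Yu, F.-Y., and Y. Zhang (2026): "Speakeasy: Auditing Cheap Signals in Peer Prediction," arXiv:2612.31719.

[18] Zheng, S., F.-Y. Yu, and Y. Chen (2021): "The Limits of Multi-task Peer Prediction," arXiv:2106.03176.

## A Proofs

**Proof of Proposition 2:** Put $\alpha=\alpha_0\kappa^t$. Lemma 1, (3), and induction give $\Gamma_\alpha\subseteq C(\sigma_i^t)$. Hence for each $v\in\Gamma_\alpha$, the set $E+v$ is contained in $E$ up to a null set. Let $E^*$ be the set of points at which $E$ has Lebesgue density one. It differs from $E$ by a null set, and $E^*+\Gamma_\alpha\subseteq E^*$ exactly.

If $E^*$ is empty or all of $\mathbb R^d$, take an infinite threshold. Otherwise define $\psi(y)=\inf\{x:xu+y\in E^*\}$ for $y\perp u$. The inclusion gives $\psi(y')\le\psi(y)+\alpha|y-y'|$, so $\psi$ is finite and $\alpha$-Lipschitz. Up to a null set, $E=\{s:u\cdot s\ge\psi(s_\perp)\}$.

The variables $X=u\cdot S^i$ and $Y=S^i_\perp$ are independent. The variance of $X$ is $1+\mu$, and $Y$ has variance at most $1+\mu$ in every direction. The Gaussian Poincaré inequality says that an $L$-Lipschitz function of a standard normal vector has variance at most $L^2$. Thus $\operatorname{Var}\psi(Y)\le\alpha^2(1+\mu)$. Let $x$ be the mean of $\psi(Y)$. The density of $X$ is at most $1/\sqrt{2\pi(1+\mu)}$, so the probability that $X$ lies between $x$ and $\psi(Y)$ is at most

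$$\frac{\sqrt{\operatorname{Var}\psi(Y)}}{\sqrt{2\pi(1+\mu)}}\le\frac{\alpha}{\sqrt{2\pi}}.\qquad■$$

**Proof of Proposition 3:** Let $D_i(b)$ be the gain from reporting $1$ rather than $0$ when the reference rater reports $b$. The expected gain at signal $s$ is

$$D_i(0)+\big(D_i(1)-D_i(0)\big)\Pr\big(\sigma_{r(i)}(Ks+\xi^{r(i)})=1\big).$$

The Gaussian convolution of a bounded function is real analytic, so this expression is real analytic in $s$. By assumption it is not identically zero. It therefore vanishes only on a null set, and the equilibrium is strict.

If $D_i(1)\ge D_i(0)$, then $\tau_i$ rewards agreement. Otherwise, exchange the labels of rater $i$'s two reports. Then $1-\sigma_i$ is a strict best response to $\sigma_{-i}$ under a transfer that rewards agreement. Since $K\Gamma_{\alpha_0}\subseteq\Gamma_{\alpha_0}$, Lemma 1 gives $\Gamma_{\alpha_0}\subseteq C(1-\sigma_i)$. Monotonicity gives $\Gamma_{\alpha_0}\subseteq C(\sigma_i)$. So translation by any vector in $\Gamma_{\alpha_0}$ leaves $\sigma_i$ unchanged almost everywhere. This cone spans $\mathbb R^d$, and hence $\sigma_i$ is almost everywhere constant.

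For each such rater, replace her transfer by a fixed prize for that constant report. The profile remains a monotone strict equilibrium, and all transfers now reward agreement. Proposition 1 applies. ■

**Proof of Lemma 2:** Suppose honesty is a strict equilibrium, and let $v\perp KW_i$. Since $K$ is symmetric, $Kv\perp W_i$. By (1), the others' answers have the same law at $s$ and at $s+v$, so $U_i(\cdot,s)=U_i(\cdot,s+v)$. Strictness implies that rater $i$'s answers at these two signals agree for almost every $s$, so $v\perp V_i$. Hence $V_i\subseteq KW_i$.

Conversely, suppose the inclusions hold, and let $p$ be one of rater $i$'s questions. Write $K^{-1}p$ as a linear combination of the other raters' questions, and let $z_p$ be the same combination of their answers. If they are honest,

$$E[z_p\mid S^i=s]=(K^{-1}p)\cdot Ks=p\cdot s.$$

Under the transfer $-\sum_p(a_p-z_p)^2$, honest answers are her unique best response. ■

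**Proof of Proposition 4:** Let $T=K^{-1}$ and $Z=\operatorname{span}\{\ell,K\ell,\dots\}$. A subspace is invariant under $T$ if and only if it is invariant under $K$. The smallest such subspace containing $\ell$ is $Z$.

(a) For a common form with span $V$, Lemma 2 requires $TV\subseteq V$, so $V\supseteq Z$. A basis of $Z$ meets the condition.

(b) For the lower bound, let $W=\sum_iV_i$. Lemma 2 gives $TW\subseteq W$, so $\dim W\ge m$. Passing to the quotient by the line $\langle\ell\rangle$,

$$\sum_i(\dim V_i-1)\ \ge\ \dim W-1\ \ge\ m-1.$$

If there were at most $n+m-1$ questions, equality would hold throughout. Then $W/\langle\ell\rangle$ would be the direct sum of the spaces $V_i/\langle\ell\rangle$, which implies $\bigcap_iW_i=\langle\ell\rangle$. But Lemma 2 puts $T\ell$ in every $W_i$. So $\ell$ would be an eigenvector, contradicting $m\ge2$.

For the construction, let $x^m+c_1x^{m-1}+\dots+c_m$ be the characteristic polynomial of $T$ on $Z$. Define

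$$v_1=T\ell,\qquad v_{k+1}=Tv_k+c_kv_1\quad(1\le k\le m-1).$$

By the Cayley-Hamilton theorem,

$$v_m=(T^m+c_1T^{m-1}+\dots+c_{m-1}T)\ell=-c_m\ell.$$

Ask everyone $\ell$. Then deal the $m$ questions

$$v_1,\ v_1,\ v_2,\ \dots,\ v_{m-1}$$

to raters $1,2,\dots,n$ in rotation. Two different raters receive $v_1$, so every $W_i$ contains both $\ell$ and $T\ell=v_1$.

Suppose rater $i$ receives $v_k$. If $k=m-1$, then $v_{k+1}$ is a multiple of $\ell$. If $k<m-1$, then $v_{k+1}$ is dealt one or two places later, and so goes to a different rater because $n\ge3$. In both cases $Tv_k=v_{k+1}-c_kv_1\in W_i$. Lemma 2 supplies the transfers. ■

**Proof of Proposition 5:** Scale transfers so that $B=1$, and fix a rater $i$. Let $X$ and $Y$ be $\ell\cdot S^i$ and $\ell\cdot KS^i$, each scaled to unit variance. Before scaling, their covariance is $\ell^\top\Sigma\ell>0$. They are not proportional, because $K\ell$ is not a multiple of $\ell$. So $0<\rho<1$.

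Suppose the others reported exactly $f_j(\ell\cdot S^j)$. By (1), rater $i$'s expected transfer from report $a$ would be a function $G(a,Y)$. The vector $(\ell\cdot S^j)_{j\ne i}$ is conditionally normal, with a fixed nonsingular covariance and a mean linear in $Y$. Hence $G(a,\cdot)$ is Lipschitz, uniformly in $a$. It follows that $H(y)=\sup_aG(a,y)$ is continuous, and is attained to any desired accuracy by a piecewise constant choice of $a$.

Replacing any of the equilibrium reports by the corresponding $f_j(\ell\cdot S^j)$ changes an ex ante expected transfer by at most $n\delta$. The rater's equilibrium expected transfer $\pi$ therefore satisfies

$$E\,H(Y)-n\delta\ \le\ \pi\ \le\ E\,G(f_i(X),Y)+n\delta.$$

Define $R(x,y)=H(y)-G(f_i(x),y)\in[0,1]$. The display gives $E\,R(X,Y)\le2n\delta$ and $\pi\le E\,H(Y)+n\delta$.

Without observing her signal, the rater can draw an independent standard normal $X'$ and report $f_i(X')$. She earns at least $E\,H(Y)-E\,R(X',Y)-n\delta$. Her loss is thus at most $E\,R(X',Y)+2n\delta$.

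Let $L$ be the ratio of the density of $(X',Y)$ to that of $(X,Y)$, and let $\nu=1/(1-\gamma)$. By Hölder's inequality and $R^{1/\gamma}\le R$,

$$E\,R(X',Y)=E[R(X,Y)L(X,Y)]\le(2n\delta)^\gamma\big(E\,L(X,Y)^\nu\big)^{1/\nu}.$$

Let $\Omega$ be the covariance matrix of $(X,Y)$. The last expectation is a Gaussian integral, and is finite when $\nu I-(\nu-1)\Omega^{-1}$ is positive definite. The smallest eigenvalue of $\Omega$ is $1-\rho$, so this condition is $\gamma<1-\rho$. Finally, if $n\delta\le1$ then $2n\delta\le2(n\delta)^\gamma$, and if $n\delta>1$ the claim holds for any $M\ge1$. ■

**Proof of Proposition 6:** (a) For a rater of kind $g$, both (1) and Lemma 1 hold with $K_g$ in place of $K$. Let $G_0$ be the nonnegative orthant, and let

$$G_t=\{v:\ M_\omega^\top v\ge0\text{ for every }\omega\text{ of length }t\}.$$

Then $K_gG_{t+1}\subseteq G_t$ for every $g$. By induction, every $G_t$ lies in every $C(\sigma_j)$.

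Birkhoff (1957) shows that a positive matrix maps the nonzero nonnegative vectors into a set of finite diameter in Hilbert's projective metric, and contracts that metric by a factor less than one. There are finitely many $K_g$. Hence the columns of $M_\omega$, scaled to sum to one, lie within a distance of $p_\omega$ that tends to zero uniformly as the length of $\omega$ grows.

It follows that any $v$ with $\min_{p\in P}p\cdot v>0$ lies in $G_t$ for large $t$. If the minimum is zero, adding a small positive multiple of $(1,\dots,1)$ makes it positive. Since $C(\sigma_j)$ is closed, it contains every $v$ with $p\cdot v\ge0$ on $P$. One more application of Lemma 1 proves the first claim.

A nonconstant nondecreasing function of $\ell\cdot s$ can be nondecreasing in direction $v$ only if $\ell\cdot v\ge0$. Thus $\ell\cdot v\ge0$ whenever $v$ has nonnegative inner product with all of $K_g^\top P$. That set is compact, convex, and excludes zero, so the cone it generates is closed. By the separating hyperplane theorem, $\ell$ lies in this cone.

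(b) Fix $\omega=(g_1,\dots,g_t)$, and write $M_\omega p_\omega=\theta p_\omega$ with $\theta>0$. Repeating $\omega$ leaves $p_\omega$ unchanged, so we may assume $t\ge2$. Form a ring of $t$ raters of these kinds. Let rater $j$ report $\ell_j\cdot s$, where

$$\ell_j=K_{g_j}^\top\cdots K_{g_t}^\top p_\omega>0.$$

Pay rater $j<t$ the amount $-(a_j-a_{j+1})^2$, and pay rater $t$ the amount $-(a_t-a_1/\theta)^2$. Each prescribed report is the conditional mean of its benchmark. So this is a monotone strict equilibrium, and in it $a_1/\theta=p_\omega\cdot S^1$.

Now let $p$ be a finite convex combination of the $p_\omega$. Such points are dense in $P$. Form one ring for each term, and add a rater of kind $g$. Score her by squared distance from the same convex combination of the variables $a_1/\theta$. Her unique best response is $p\cdot K_gs$, and all these transfers satisfy (2). ■

**Proof of Proposition 7:** The posterior given $s$ has density proportional to $\exp\big(s\cdot q-\tfrac12q^\top K^{-1}q-h(q)\big)$. It is strongly log-concave because $1/\lambda_1>\beta$. It is therefore the limiting law of the Langevin diffusion

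$$dQ=\big(s-K^{-1}Q-\nabla h(Q)\big)\,dt+\sqrt2\,d\mathcal W.$$

Let $Q'$ be the diffusion for $s+v$, driven by the same Brownian motion and started at $Q_0+Kv$. Then $J=Q'-Q-Kv$ starts at zero and satisfies

$$\dot J=-K^{-1}J-\big(\nabla h(Q')-\nabla h(Q)\big).$$

Whenever $J\ne0$, it follows that

$$\frac{d|J|}{dt}\le-\Big(\frac1{\lambda_1}-\beta\Big)|J|+\beta\lambda_1|v|.$$

Hence $|J|\le\eta|v|$ at all times. Taking a subsequential weak limit, we obtain a coupling $(q,q')$ of the two posteriors in which $D=q'-q$ satisfies $|D-Kv|\le\eta|v|$ almost surely.

Suppose $\alpha\le\alpha_0$ and every $C(\sigma_j)$ contains $\Gamma_\alpha$. If $u\cdot v\ge0$, then $|v|\le u\cdot v+|v_\perp|$, and so

$$u\cdot D-\alpha|D_\perp|\ \ge\ (\lambda_1-\zeta)\,u\cdot v-(\alpha\lambda_2+\zeta)|v_\perp|.$$

Thus $D\in\Gamma_\alpha$ almost surely whenever $v\in\Gamma_{F(\alpha)}$, where $F(\alpha)=(\alpha\lambda_2+\zeta)/(\lambda_1-\zeta)$. Add the same independent errors $\varepsilon^j$ to $q$ and $q'$. Conditional on $(q,q')$, we have $\sigma_j(q+\varepsilon^j)\le\sigma_j(q'+\varepsilon^j)$ almost surely. The proof of Lemma 1, with this coupling in place of (1), now gives $\Gamma_{F(\alpha)}\subseteq C(\sigma_i)$ for every $i$.

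The map $F$ is an increasing contraction with fixed point $\alpha^*$. If $\alpha^*\ge\alpha_0$, the claim follows from monotonicity alone. Otherwise the iterates of $F$ decrease from $\alpha_0$ to $\alpha^*$, and the claim follows because $C(\sigma_i)$ is closed. ■
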